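# Completeness and Worst-Case Order of the Direct Shooting Method for Driftless Nonholonomic Systems

Claude

*Autonomous unpublished manuscript*

(2027.01)

*Abstract:* **A direct method for Optimal Control Problems (OCPs) is complete if its states and costates both converge. The usual convergence theorems for the direct shooting method exclude abnormal solutions, at which the linearized terminal constraint loses rank. We remove this restriction for smooth driftless systems whose Lie brackets of length at most $s\ge2$ span the state space. The running cost is quadratic and positive definite in the control, and the nearly optimal trajectories satisfy a compactness assumption. With the terminal constraint imposed exactly, the globally optimal parameterized controls, their states and their normalized costates converge along subsequences to optimal ones. For $N$ mesh cells or polynomial degree $N$, the error in the performance index is $O(N^{-\alpha})$ with $\alpha=1/(c_*+\kappa\ln(s-1))$. Here $\kappa=0.3733\ldots$, and $c_*=2,3,4$ for step, spline and polynomial controls respectively. For piecewise polynomials of any fixed degree on uniform meshes, the constant $\kappa$ is optimal: the worst-case order is asymptotic to $2.678\ldots/\ln s$ as $s\to\infty$.**

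## I. INTRODUCTION

Numerical methods for Optimal Control Problems (OCPs) are either indirect or direct. An indirect method solves the optimality conditions, which involve the costates. A direct method replaces the OCP by a Nonlinear Programming (NLP) problem. The direct shooting method is the simplest of these, since it parameterizes the control alone and obtains the state by integration.

Zhang and Huang [1] asked whether this method is complete, that is, whether its primal and dual solutions both converge. They reconstruct a costate from the NLP multiplier. Their Theorem 4 bounds the state and costate errors by the uniform error of the control and the error of the terminal time. Their Theorem 5 asserts convergence of all these quantities and of the performance index, under a uniqueness hypothesis, as the parameterization is enriched. The analysis assumes that the Jacobian of the terminal constraint has full rank, and its constants contain the inverse of the associated Gram matrix. It gives no order of convergence.

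Other results rely on similar regularity. Error estimates for control parameterization [2], for the Euler scheme [3] and for Gauss collocation [4] use coercivity, with a free terminal state or independent constraints. The recent covector mapping theorem of Cichella *et al.* [5] assumes a normal costate and relaxes the discrete conditions by tolerances. The closest result is that of Bourdin and Trélat [6]. They prove convergence of the states, costs and costates for step controls with an exact terminal constraint, and they allow general dynamics and control constraints. Besides compactness, convexity and uniqueness, they require that the solution have no abnormal lift, and they give no rate.

Abnormal solutions are a basic feature of driftless nonholonomic systems, which describe wheeled vehicles, rolling bodies and sub-Riemannian geodesics [7]. Suppose that the brackets of length at most $s$ span the state space. One may average the optimal control over $N$ cells and repair the terminal error by the Chow–Rashevskii theorem. This standard argument gives a cost error $O(N^{-1/s})$. An exponent of size $1/s$ also appears in the related approximation theorem of Breuillard and Le Donne for word metrics [8]. The regularity of the optimal controls is a separate question, studied for example in Refs. [9] and [10].

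We show that the worst-case order decays only like $1/\ln s$, and we find its leading constant. For driftless systems with a positive definite quadratic control cost and a compactness assumption, step controls converge in cost with order at least $1/(2+\kappa\ln(s-1))$. This exceeds $1/3$ for $s\le15$ and $1/4$ for $s\le200$. Completeness follows, along subsequences and with normalized costates, without any rank, uniqueness or second-order assumption. Conversely, we construct problems with polynomial data and a polynomial optimal control on which uniform splines of a fixed degree have order at most $1/(\kappa\ln s-O(\ln\ln s))$. Our dynamics are less general than those of Ref. [1], and an example shows that the conclusion is false when a drift is allowed.

Several ingredients are borrowed. Steering one bracket level at a time is due to Lafferriere and Sussmann [11]. Short corrections placed at selected points of a curve were used by Leonardi and Monti [12] and by Hakavuori and Le Donne [13]. Repeated reduction by Carathéodory's theorem is familiar from the recombination method of Litterer and Lyons [14]. The lower bound starts from the sign obstruction behind rigid curves [15]. What we add is a correction scheme with one time scale for each bracket level, and a nested obstruction showing that these scales are essentially necessary.

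We consider global minimizers, exact integration and problems without path constraints. The letters $c$ and $C$ denote positive constants independent of $N$. Section II collects the tools. Section III constructs feasible parameterized controls, and Section IV proves the lower bound. The costates and the convergence theorem are treated in Section V, and two examples follow.

## II. PRELIMINARIES

### *A. Signatures of controls*

Fix an integer $M$. Equip the truncated tensor algebra $\bigoplus_{k=0}^M(\mathbb R^m)^{\otimes k}$ with the sum of the Euclidean norms of its levels. This norm is submultiplicative. Let $\mathfrak g=\mathfrak g_1\oplus\dots\oplus\mathfrak g_M$ be the Lie algebra generated by $\mathfrak g_1=\mathbb R^m$, and let $\mathbb G=\exp\mathfrak g$. Dilation by $r>0$ is the automorphism that multiplies level $k$ by $r^k$.

**Definition 1:** The *length* of a control $v$ is $\int|v|\,dt$, and its *signature* is

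$$S(v)=1+\sum_{k=1}^M\int_{t_1<\dots<t_k}v(t_1)\otimes\dots\otimes v(t_k)\,dt_1\cdots dt_k .$$

A *polygon* with sides $a_1,\dots,a_K\in\mathbb R^m$ is a piecewise constant control whose successive pieces have these integrals.

By Chen's theorems [16, Ch. 7], $S(v)\in\mathbb G$, and concatenation of controls multiplies their signatures. A polygon has signature $e^{a_1}\cdots e^{a_K}$, whatever the durations of its pieces.

Removing the lowest level repeatedly gives a factorization of each $A\in\mathbb G$,

$$A=e^{c_1}e^{c_2}\cdots e^{c_M},\qquad c_k\in\mathfrak g_k. \tag{1}$$

The $c_k$ are polynomials in $A-1$, so $|c_k|\le C|A-1|$ on bounded sets. If $A-1$ has no levels below $l$, then $c_k=0$ for $k<l$.

**Lemma 1** [17, Lemma 1.40]: *There are $K$ and $C$, depending only on $m$ and $M$, such that for each $a\in\mathfrak g_k$ the element $e^a$ is the signature of a polygon with at most $K$ sides and length at most $C|a|^{1/k}$.*

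### *B. Driftless systems*

Consider smooth vector fields $f_1,\dots,f_m$ on $\mathbb R^n$ and the system

$$\dot x=\sum_{i=1}^m u_if_i(x). \tag{2}$$

The flow $\Phi^v$ of a control $v$ is unchanged when the same path is traversed at another speed. The next lemma is the usual consequence of the Chen–Fliess expansion.

**Lemma 2** [16, Ch. 10]: *Suppose that the $f_i$ have compact support. If $v$ and $v'$ have length at most $\ell$, then $\Phi^v$ has Lipschitz constant at most $e^{C\ell}$, and*

$$\sup_x|\Phi^v(x)-\Phi^{v'}(x)|\le C\big(|S(v)-S(v')|+\ell^{M+1}\big).$$

**Definition 2:** The system has *step at most $s$* at a point if the $f_i$ and their Lie brackets of length at most $s$ span $\mathbb R^n$ there.

The proof of the Chow–Rashevskii theorem by commutators of flows gives the following statement.

**Lemma 3** [7, Ch. 1]: *Suppose that the step at $x_*$ is at most $s$. There are continuous functions $a_1(y),\dots,a_K(y)$, defined for small $y\in\mathbb R^n$, such that $|a_i(y)|\le C|y|^{1/s}$ and the polygon with these sides steers $x_*$ to $x_*+y$.*

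The reversed polygon steers $x_*+y$ back to $x_*$.

### *C. The constant $\kappa$*

Define

$$\kappa=\max_{r>1}\frac{1-2/r}{\ln r}=0.3733\ldots \tag{3}$$

The maximum is attained at the root $\rho=5.356\ldots$ of $2\ln\rho=\rho-2$.

## III. PARAMETERIZATION WITH AN EXACT TERMINAL STATE

### *A. OCP definition*

**Problem 1:** Minimize

$$J=\varphi(x(t_f),t_f)+\int_0^{t_f}L(x,u,t)\,dt,\qquad L=\tfrac12u^{\mathrm T}R(x,t)u+l_1(x,t)^{\mathrm T}u+l_0(x,t),$$

over square integrable controls, subject to Eq. (2), $x(0)=x_0$ and $g(x(t_f),t_f)=0\in\mathbb R^q$. All data are $C^\infty$, and $R$ is symmetric positive definite. The terminal time $t_f>0$ is free or fixed.

We regard all trajectories as functions of $t/t_f\in[0,1]$. The unknown is then $z=(u,t_f)$ in $Z=L^2([0,1];\mathbb R^m)\times\mathbb R$, where the last factor is omitted if $t_f$ is fixed. Let $\hat J$ be the infimum.

**Assumption 1:** The problem is feasible. For some $J_0>\hat J$, the feasible points with $J\le J_0$ have uniformly bounded states, and their terminal times lie in a compact subset of $(0,\infty)$.

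These points are bounded in $Z$, so the usual weak compactness argument gives an optimal solution.

**Assumption 2:** The system has step at most $s$, where $s\ge2$, at the terminal state of some optimal solution.

The trial space $\mathbb S_N$ is one of the following. The mesh always consists of $N$ equal cells.

1. *Step controls.* Put $c_*=2$.
2. *Splines.* This is a space of piecewise polynomials of fixed degree at most $p$, with $p\ge1$, that contains all those of class $C^{p-1}$. Linear interpolation is included. Put $c_*=3$.
3. *Global polynomials* of degree at most $N$. Put $c_*=4$.

In each case let

$$\alpha=\frac1{c_*+\kappa\ln(s-1)}. \tag{4}$$

**Problem 2:** Solve Problem 1 with the restriction $u\in\mathbb S_N$. Denote the infimum by $J_N$.

The only regularity of the optimal control that we use comes from the classical Du Bois-Reymond argument.

**Lemma 4:** *Every optimal control $\hat u$ of Problem 1 is essentially bounded.*

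*Proof.* Let $\chi\in C^1[0,\hat t_f]$ vanish at both ends. For small $\eta$, traverse the optimal path with the new time $t+\eta\chi(t)$. This is feasible, and its running cost is

$$\int_0^{\hat t_f}L\Big(\hat x,\frac{\hat u}{1+\eta\dot\chi},t+\eta\chi\Big)(1+\eta\dot\chi)\,dt .$$

Differentiation at $\eta=0$ gives $\int\big((L-L_u^{\mathrm T}\hat u)\dot\chi+L_t\chi\big)dt=0$. Since $L_t$ is integrable, $L-L_u^{\mathrm T}\hat u=l_0-\frac12\hat u^{\mathrm T}R\hat u$ agrees almost everywhere with an absolutely continuous function. Hence $\hat u$ is bounded. ■

**Theorem 1:** *Let $\hat u$ be any bounded control on $[0,1]$ whose trajectory $\hat x$ under Eq. (2) ends at a point of step at most $s$, where $s\ge2$. Let $L$ be locally Lipschitz, and convex in $u$. For all large $N$ there is $u\in\mathbb S_N$ whose trajectory from $\hat x(0)$ satisfies*

$$x(1)=\hat x(1),\qquad \int_0^1L(x,u,t)\,dt\le\int_0^1L(\hat x,\hat u,t)\,dt+CN^{-\alpha}.$$

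The proof occupies the next two subsections. The trajectories constructed there converge uniformly to $\hat x$, so we may assume that the $f_i$ have compact support.

### *B. The step parameterization*

*Proof of Theorem 1 for step controls.* We record the errors of averaging as formal brackets. We then replace these by real motions, one level at a time.

*Scales.* Put

$$\sigma_1=0,\qquad \sigma_j=2+\kappa\ln(j-1)\quad(2\le j\le s),\qquad \delta=N^{-1/\sigma_s}.$$

Fix $M\ge s$ with $M(\sigma_s-\sigma_{s-1})\ge s$. Let $N_0\in[N/2,N]$ be an integer. It will be chosen at the end, and no constant before that point depends on the choice.

Divide $[0,1]$ into $N_0$ equal intervals. Let $n_j$ be the least power of two with $n_j\ge\delta^{-\sigma_j}$, and put $\tau_j=n_j/N_0$. For large $N$,

$$\tau_1\le\dots\le\tau_{s-1}\le4\delta^{\sigma_s-\sigma_{s-1}}\le1\le\tau_s\le4. \tag{5}$$

For $j<s$, group the intervals from the left into *$j$-blocks* of $n_j$ intervals each, the last block possibly being shorter. There are at most $2/\tau_j$ such blocks. For $i<j$, each is a union of at most $\tau_j/\tau_i$ $i$-blocks.

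Put $e_1=1$ and $e_i=\delta^{2i}$ for $i\ge2$. The scales were chosen so that

$$e_i\,(\tau_i/\tau_j)^{j-1}\le C\delta^j\qquad(1\le i<j\le s). \tag{6}$$

For $i=1$ this follows from $(j-1)\sigma_j\ge j$. For $i\ge2$, Eq. (3) gives

$$2i+(j-1)\kappa\ln\frac{j-1}{i-1}\ \ge\ 2i+(j-1)-2(i-1)\ >\ j .$$

*Words.* We attach to each interval a finite ordered list of elements of $\mathbb G$, called letters. They are of three kinds.

- A *segment* is $e^a$, where $a$ is the integral of $\hat u$ over that interval.
- A *loop* is a polygon supplied by Lemma 1, represented by its signature.
- A *formal letter* of level $k\ge2$ is $e^a$ with $a\in\mathfrak g_k$. Its *mass* is $|a|$.

The size of a letter is its length or its mass. A product of letters has norm at most the exponential of the sum of their sizes. The word of a block is the concatenation of the lists of its intervals.

We perform stages $j=1,\dots,s-1$ with the following properties.

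- **(a)** After stage $j$, the product of the word of every $j$-block $Q$ is $S(\hat u|_Q)$, and no formal letter of level at most $j$ remains.
- **(b)** In each $j$-block, stage $j$ creates at most one formal letter of each level $k>j$, of mass at most $Ce_j\tau_j^k$. It leaves the older formal letters of these levels unchanged.
- **(c)** Stage 1 creates the segments. Stage $j\ge2$ creates at most $C$ loops in each $j$-block, each of length at most $C\delta\tau_j$. Segments and loops are never changed afterwards.

*Stage 1.* Factor the signature of $\hat u$ on each interval by Eq. (1). The first factor is the segment, and the others are formal letters. The signature is bounded after dilation by $1/\tau_1$, so the letter of level $k$ has mass at most $C\tau_1^k$.

*Stage $j\ge2$.* Fix a $j$-block and dilate its word by $1/\tau_j$. The segments and loops now have bounded total length. By (b), the formal letters of level $k$ have total mass at most

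$$C\sum_{i<j}e_i(\tau_i/\tau_j)^{k-1}.$$

This is bounded for every $k$. Hence the products of all subwords, and their inverses, are bounded. For $k=j$, Eq. (6) shows that the total mass is at most $C\delta^j$.

Let $e^{c_\nu}$ be the nontrivial formal letters of level $j$, in their order, and put $\mu=\sum|c_\nu|\le C\delta^j$. If there are none, we do nothing. Otherwise let $A$ be the product of all the other letters, and let $A_\nu$ be the product of those other letters that precede $e^{c_\nu}$. The product of the word is

$$W=\Big(\prod_\nu\exp(A_\nu c_\nu A_\nu^{-1})\Big)A .$$

The vector $\mu^{-1}\sum A_\nu c_\nu A_\nu^{-1}$ is a convex combination of the vectors $A_\nu c_\nu A_\nu^{-1}/|c_\nu|\in\mathfrak g$. By Carathéodory's theorem, there are multiples $c'_\nu$ of $c_\nu$, at most $\dim\mathfrak g+1$ of them nonzero, such that

$$\sum_\nu A_\nu c'_\nu A_\nu^{-1}=\sum_\nu A_\nu c_\nu A_\nu^{-1},\qquad\sum_\nu|c'_\nu|=\mu .$$

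Let $W'$ be the product of the word with $c'_\nu$ in place of $c_\nu$. On expanding the exponentials, the constant and linear terms of $W$ and $W'$ agree. Thus $W'^{-1}W-1$ has norm at most $C\mu^2\le C\delta^{2j}$ and has no levels below $2j$.

Factor $W'^{-1}W$ by Eq. (1), and append its factors to the end of the block as formal letters. The product is again $W$. Next use Lemma 1 to replace each nontrivial $e^{c'_\nu}$ by a loop with the same signature and length at most $C\mu^{1/j}\le C\delta$. Undoing the dilation gives (a), (b) and (c).

*The terminal state.* After stage $s-1$, all formal letters have level at least $s$. By (b), Eq. (5) and Eq. (6), their total mass over $[0,1]$ is at most

$$C\sum_{i<s}e_i\tau_i^{s-1}\le C\delta^s .$$

Delete them. What remains is a polygon of bounded length. Its part in an $(s-1)$-block $Q$ has length at most $C\tau_{s-1}$. The signature of this part differs from $S(\hat u|_Q)$ by at most $C$ times the mass deleted in $Q$.

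Apply Lemma 2 to each block and sum the errors. The polygon ends within

$$C(\delta^s+\tau_{s-1}^M)\le C\delta^s$$

of $\hat x(1)$. By Lemma 3, a final polygon with boundedly many sides and length at most $C\delta$ reaches $\hat x(1)$ exactly.

*The mesh.* We now place this path on the mesh of $N$ cells. Give one cell to each segment, $\lceil\delta n_j\rceil$ cells to each side of a loop of stage $j$, and $\lceil\delta N\rceil$ cells to each side of the final polygon. The resulting control is bounded independently of $N$.

Since $\delta n_j\ge1$ for $j\ge2$, property (c) shows that the loops and the final polygon use at most $C_0\delta N$ cells. Choose $N_0=N-\lceil C_0\delta N\rceil$, and set $u=0$ on the unused cells at the end. This defines $u\in\mathbb S_N$ with $x(1)=\hat x(1)$.

*The cost.* The cells that carry no segment contribute $O(\delta)$. Let $\bar u_i$ be the mean of $\hat u$ over the $i$-th original interval, and put $t_i=i/N_0$. On the cell of the $i$-th segment,

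$$u=(N/N_0)\bar u_i=\bar u_i+O(\delta),\qquad t=t_i+O(\delta),\qquad x=\hat x(t_i)+O(\delta).$$

For the last relation, Lemma 2 with $M=1$ shows that each segment reproduces the flow over its interval up to $O(N^{-2})$, while the loops have total length $O(\delta)$.

The cost is therefore $N_0^{-1}\sum_iL(\hat x(t_i),\bar u_i,t_i)+O(\delta)$. By Jensen's inequality and the Lipschitz property, this is at most the cost of $\hat u$ plus $C\delta$. ■

### *C. The spline and the global parameterization*

*Proof of Theorem 1 for splines.* Put $\delta=N^{-1/(\sigma_s+1)}$, $N_1=\lfloor\delta N\rfloor$ and $r=\lfloor N/N_1\rfloor$. Section III.B gives a bounded step control with values $v_1,\dots,v_{N_1}$, the exact terminal state, and excess cost at most $C\delta$.

Let $\chi_i$ be the sum of the $r-p$ normalized B-splines of degree $p$ supported in the $i$-th group of $r$ mesh cells. Then $0\le\chi_i\le1$ and $\int\chi_i=(r-p)/N$. Moreover, $\chi_i=1$ on all but $2p$ cells of its group. The control

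$$u=\frac{N}{N_1(r-p)}\sum_{i=1}^{N_1}\chi_iv_i\in\mathbb S_N$$

traverses the same polygon, so it has the same terminal state. Outside a set of measure $O(\delta)$, its values, times and states differ by $O(\delta)$ from those on the corresponding step. Its cost thus changes by $O(\delta)$. ■

*Proof of Theorem 1 for polynomials.* Put $\delta=N^{-1/(\sigma_s+2)}$ and $N_1=\lfloor\delta^2N\rfloor$. Take the step control with $N_1$ steps and compress it into $[0,1-\delta]$. Replace each step by a smooth bump with the same direction and integral, constant outside two layers of relative width $\delta$.

For $|y|\le\delta^s$, use $[1-\delta,1]$ to traverse the polygon of Lemma 3 from $\hat x(1)$ to $\hat x(1)+y$, with one smooth bump of width $\delta/K$ for each side. This gives uniformly bounded smooth controls $v_y$ that depend continuously on $y$. Their excess cost is at most $C\delta$, and

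$$\|v_y^{(s+1)}\|_\infty\le C(N_1/\delta)^{s+1}\le C(\delta N)^{s+1}.$$

Jackson's theorem [18, Ch. 7] provides a linear operator $T_N$ into $\mathbb S_N$ with $\|v-T_Nv\|_\infty\le CN^{-s-1}\|v^{(s+1)}\|_\infty$. Hence $T_Nv_y$ has terminal state $\hat x(1)+y+e(y)$, where $e$ is continuous and $|e(y)|\le C\delta^{s+1}$.

For large $N$, the map $-e$ sends the ball $|y|\le\delta^s$ into itself. Brouwer's theorem gives $y$ with $y+e(y)=0$, and $T_Nv_y$ is the required control. ■

## IV. THE LIMIT OF THE LOCAL PARAMETERIZATION

### *A. A family of problems*

Fix a degree $p\ge0$ and an integer $k\ge1$. With $\rho$ from Section II.C, put

$$d_j=\lceil\rho^j\rceil\quad(0\le j\le k),\qquad d_{k+1}=2d_k+1,\qquad a_j=d_j-2d_{j-1}\ge1\quad(1\le j\le k+1).$$

**Problem 3:** The states are $\xi$, $y$ and $w_{j,i}$, where $1\le j\le k+1$ and $0\le i<a_j$. With the abbreviations

$$w_0=y-\xi^{p+2},\qquad w_j=w_{j,0},\qquad w_{j,a_j}=w_{j-1}^2,$$

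the dynamics are

$$\dot\xi=u_1,\qquad\dot y=u_2,\qquad\dot w_{j,i}=w_{j,i+1}\,u_1. \tag{7}$$

All states start at zero. At $t_f=1$ we require $\xi=y=1$ and that all other states vanish. Minimize

$$J=\int_0^1|u-\hat u|^2dt,\qquad\hat u(t)=\big(1,\,(p+2)t^{p+1}\big).$$

The control $\hat u$ is feasible, so it is the unique solution and $\hat J=0$. Assumption 1 holds because the system is triangular.

**Lemma 5:** *System (7) has step at most $2d_k+1$ at every point.*

*Proof.* Use $w_0$ as a coordinate in place of $y$. The fields

$$Y=\partial_{w_0}=f_2,\qquad X=\partial_\xi+\sum w_{j,i+1}\partial_{w_{j,i}}=f_1+(p+2)\xi^{p+1}f_2$$

generate the same module as $f_1,f_2$, so they have the same step. Give weight 1 to $\xi$ and $w_0$, and weight $d_j-i$ to $w_{j,i}$. Both fields are homogeneous of degree $-1$. Their brackets of length greater than $d_{k+1}$ therefore vanish. Their Lie algebra is finite dimensional and invariant under their flows, so its rank is constant along these flows.

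List the coordinates other than $\xi$ in the order of integration, as $\eta_0=w_0,\eta_1,\eta_2,\dots$. Then $X=\partial_\xi+\sum_{r\ge1}F_r(\eta_{r-1})\partial_{\eta_r}$, where $F_r(\eta)$ is $\eta$ or $\eta^2$. By induction, $\operatorname{ad}_X^rY$ equals $\pm F_1'\cdots F_r'\,\partial_{\eta_r}$ plus a combination of earlier coordinate fields. The rank is thus full wherever $w_0w_1\cdots w_k\ne0$.

From any point, the flow of $Y$ makes $w_0\ne0$. Along the subsequent flow of $X$, each $w_j$ is a nonzero polynomial in $\xi$, because its $a_j$-th derivative is $w_{j-1}^2$. We therefore reach a point of full rank. ■

**Theorem 2:** *For each $p\ge0$ there is $C_p$ with the following property. For every sufficiently large $s$, some instance of Problem 3 has step at most $s$ everywhere and satisfies*

$$J-\hat J=\|u-\hat u\|_2^2\ \ge\ N^{-1/(\kappa\ln s-C_p\ln\ln s)}$$

*for all large $N$ and all feasible controls that are polynomials of degree at most $p$ on each of $N$ equal cells.*

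The constraint $\int w_k^2u_1\,dt=0$ forces $\xi$ to move backwards somewhere. A small cost allows little backward motion. We will show that this makes $w_k,w_{k-1},\dots$ small on shorter and shorter intervals, until $w_0$ is smaller than the parameterization permits.

### *B. Estimates for nearly optimal controls*

Put $h=1/N$, and let $u$ be a feasible control as in Theorem 2 with $J\le E\le1$. All states are bounded by a constant, and $|\xi|\le2$. In the rest of Section IV, constants depend only on $p$ and $k$.

Call a cell *good* if $|u-\hat u|\le1/2$ throughout it, and *bad* otherwise.

**Lemma 6:** *There is $\nu>0$, depending only on $p$, such that the mean of $w_0^2$ over every good cell is at least $ch^{2\nu}$.*

*Proof.* Rescale the cell to $[0,1]$. Then $\xi=\xi_0+h\zeta$, where $|\xi_0|\le2$ and $\zeta$ is a polynomial of degree at most $p+1$ with $\zeta(0)=0$ and $1/2\le\zeta'\le3/2$. The triples $(\xi_0,h,\zeta)$ of this kind, with $0\le h\le1$, form a compact semialgebraic set.

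On this set consider the squared $L^2$ distance from $(\xi_0+h\zeta)^{p+2}$ to the polynomials of degree at most $p+1$. It is a polynomial function that vanishes only where $h=0$. The Łojasiewicz inequality [19, Cor. 2.6.7] bounds it below by $ch^{2\nu}$. Since $y$ has degree at most $p+1$ on the cell, the claim follows. ■

Introduce the time $\theta=\int_0^t(1+|u|)$, with range $[0,\Theta]$, where $1\le\Theta\le C$. From now on, lengths and integrals refer to $\theta$ unless $dt$ is written. Every cell has length at least $h$, and every good cell has length at most $Ch$.

Let $\mathcal B$ be the union of the bad cells. On a bad cell, equivalence of norms for polynomials gives $\int(1+|u|)\,dt\le C\int|u-\hat u|^2dt$. With $b=d\xi/d\theta$, we therefore have

$$|\mathcal B|\le CE,\qquad|b|\le1,\qquad b\ge b_0\ \text{outside }\mathcal B,\qquad w_{j,i}'=b\,w_{j,i+1},\qquad|w_0'|\le C, \tag{8}$$

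for a constant $b_0\in(0,1]$. Extend the trajectory to $\theta\in\mathbb R$ with $b=1$ and all the $w$ variables zero. The boundary conditions ensure that Eq. (8) remains valid.

For an interval $I$, let $\Lambda I$ be the concentric interval $\Lambda$ times as long, and let $\langle\cdot\rangle_I$ denote the mean over $I$.

**Lemma 7:** *If $|I|=\tau$ and $|\mathcal B\cap3I|\le b_0\tau/4$, then for $1\le j\le k$,*

$$\sup_I|w_j|\le C\big(\langle|w_j|\rangle_I+\tau^{a_j}\langle w_{j-1}^2\rangle_I\big), \tag{9}$$

$$\int_Iw_{j-1}^2\le C\Big(\tau^{-a_j}\int_{3I}|w_j|+\int_{\mathcal B\cap3I}w_{j-1}^2\Big). \tag{10}$$

*Proof.* For $\theta_1<\theta_2$ in $3I$,

$$\xi(\theta_2)-\xi(\theta_1)\ge b_0(\theta_2-\theta_1)-b_0\tau/2 .$$

Thus $\xi(I)$ has length between $b_0\tau/2$ and $\tau$. Its distance from the values of $\xi$ at the ends of $3I$ is at least $b_0\tau/2$.

Write $a=a_j$, and let $\theta_0$ be the left end of $I$. Equation (8) gives the Taylor formula

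$$w_j(\theta)=P(\xi(\theta))+\int_{\theta_0}^\theta\frac{(\xi(\theta)-\xi(\theta'))^{a-1}}{(a-1)!}\,w_{j-1}^2\,b\,d\theta',$$

where $P$ is a polynomial of degree less than $a$. On $I$ the integral is bounded by $\tau^a\langle w_{j-1}^2\rangle_I$. Equivalence of norms for polynomials, together with $|b|\le1$, gives

$$\sup_{\xi(I)}|P|\le C\tau^{-1}\int_{\xi(I)}|P(\xi)|\,d\xi\le C\langle|P\circ\xi|\rangle_I .$$

This proves Eq. (9).

Next choose a smooth function $0\le\psi\le1$ that equals 1 on $\xi(I)$, vanishes near the values of $\xi$ at the ends of $3I$, and satisfies $|\psi^{(a)}|\le C\tau^{-a}$. Integrating by parts $a$ times yields

$$\int_{3I}\psi(\xi)\,w_{j-1}^2\,b=(-1)^a\int_{3I}\psi^{(a)}(\xi)\,w_j\,b .$$

The left side is at least $b_0\int_Iw_{j-1}^2-2\int_{\mathcal B\cap3I}w_{j-1}^2$. This proves Eq. (10). ■

**Lemma 8:** *Put $\varepsilon=1/(4k)$. There is $\Lambda\ge3$ such that the following holds for small $E$. If*

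$$E^{k+1}\le\ell\le\tau=|I|,\qquad|\mathcal B\cap\Lambda I|\le E^\varepsilon\ell,$$

*then*

$$\sup_I|w_j|\le C\big(\langle|w_j|\rangle_{\Lambda I}+\tau^{d_j}\big)\qquad(0\le j\le k), \tag{11}$$

$$\int_{\mathcal B\cap I}w_j^2\le CE^\varepsilon\Big(\int_{\Lambda I}w_j^2+\tau\ell^{2d_j}\Big)\qquad(0\le j\le k), \tag{12}$$

$$\langle w_j^2\rangle_I\le C\big(\tau^{-a_{j+1}}\langle|w_{j+1}|\rangle_{\Lambda I}+\ell^{2d_j}\big)\qquad(0\le j<k). \tag{13}$$

*Proof.* Each assertion remains true, with another $C$, when $\Lambda$ is increased. We may therefore increase $\Lambda$ finitely many times during an induction on $j$. For $j=0$, Eq. (11) follows from $|w_0'|\le C$.

Assume Eq. (11) for $j$. Cut $I$ into intervals $I'$ of lengths between $\ell$ and $2\ell$. Each satisfies the hypothesis, since $\Lambda I'\subset\Lambda I$. Hence

$$\int_{\mathcal B\cap I'}w_j^2\le E^\varepsilon\ell\,\sup_{I'}w_j^2\le CE^\varepsilon\Big(\int_{\Lambda I'}w_j^2+\ell^{2d_j+1}\Big).$$

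The intervals $\Lambda I'$ have bounded overlap, so summation proves Eq. (12).

Let $j<k$. Combine Eq. (10) with Eq. (12) on $3I$ to obtain

$$\int_Iw_j^2\le C\Big(\tau^{-a_{j+1}}\int_{3I}|w_{j+1}|+\tau\ell^{2d_j}\Big)+CE^\varepsilon\int_{3\Lambda I}w_j^2 .$$

Fix an integer $r$ with $\varepsilon r\ge2(k+1)d_j$, and require the hypothesis on $(3\Lambda)^rI$. We may then apply this inequality successively to $I,\,3\Lambda I,\dots,(3\Lambda)^{r-1}I$. Since $w_j$ is bounded, the last remainder is at most $CE^{\varepsilon r}\tau\le C\tau\ell^{2d_j}$. This proves Eq. (13), with $(3\Lambda)^r$ as the new $\Lambda$.

Finally, insert Eq. (13) into Eq. (9). Since $\ell\le\tau$ and $a_{j+1}+2d_j=d_{j+1}$, we obtain Eq. (11) for $j+1$. ■

### *C. The lower bound*

*Proof of Theorem 2.* Define

$$\beta_j=\sum_{i=j+1}^k\frac{a_i}{d_i}\le k,\qquad F=E^{1-2\varepsilon},\qquad\tau_j=F^{\beta_j},\qquad\ell_j=F\tau_j\ge E^{k+1}.$$

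These definitions give

$$\tau_j^{-a_{j+1}}\,\ell_{j+1}^{\,d_{j+1}}=\ell_j^{\,2d_j}\qquad(0\le j<k). \tag{14}$$

We claim that, for small $E$ and each $j=k,k-1,\dots,0$, there is an interval $I_j\subset[0,\Theta]$ of length $\tau_j$ with

$$|\mathcal B\cap I_j|\le CE\tau_j,\qquad\langle w_j^2\rangle_{I_j}\le C\ell_j^{2d_j}. \tag{15}$$

The terminal constraint on $w_{k+1}$ says that $\int w_k^2b=0$, so $b_0\int w_k^2\le2\int_{\mathcal B}w_k^2$. Apply Eq. (12) with $I=[0,\Theta]$ and $\ell=F$. Since $w_k$ vanishes outside $I$, the integral on the right can be absorbed. We get $\int w_k^2\le CF^{2d_k}$, and $I_k=[0,1]$ satisfies Eq. (15).

Suppose that $I_{j+1}$ has been found. For small $E$ it contains at least $\tau_{j+1}/(2\Lambda\tau_j)$ disjoint intervals of length $\Lambda\tau_j$. By Markov's inequality one of them, which we call $\Lambda I_j$, satisfies both

$$|\mathcal B\cap\Lambda I_j|\le CE\tau_j\le E^\varepsilon\ell_j,\qquad\langle w_{j+1}^2\rangle_{\Lambda I_j}\le C\ell_{j+1}^{2d_{j+1}}.$$

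Equations (13) and (14) now give Eq. (15) for $j$. This proves the claim.

Given a large $s$, choose the largest $k$ with $2d_k+1\le s$. Then $k\ln\rho=\ln s+O(1)$. Let $j$ be the least nonnegative integer with

$$(\rho/2)^j>2\nu k. \tag{16}$$

Since $\nu$ depends only on $p$, we have $j=O(\ln k)$, and $j<k$ for large $s$. Moreover,

$$\frac{a_i}{d_i}\ge1-\frac2\rho-2\rho^{-i}=\kappa\ln\rho-2\rho^{-i}.$$

Therefore, for a suitable $C_p$ and all large $s$,

$$\beta_j\ge(k-j)\kappa\ln\rho-1\ge\kappa\ln s-C_p\ln\ln s>0. \tag{17}$$

Suppose that, for arbitrarily large $N$, a feasible control has $J\le E:=N^{-1/\beta_j}$. Then $h=E^{\beta_j}$ and $\tau_j=hE^{-2\varepsilon\beta_j}$, where $0<2\varepsilon\beta_j\le1/2$. Consequently

$$h/\tau_j\to0,\qquad E\tau_j/h\to0 .$$

A bad cell meeting $\frac13I_j$ would cover a length at least $h$ of $I_j$, contrary to Eq. (15). So no bad cell meets $\frac13I_j$.

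For $0\le i\le j$, let $m_i$ be $\tau_j^{-d_i}$ times the root mean square of $w_i$ over $3^{i-j-1}I_j$. Equation (15) gives $m_j\le CF^{d_j}$. Equation (10), whose last term now vanishes, gives $m_{i-1}^2\le Cm_i$. Hence

$$m_0\le CF^{d_j/2^j}.$$

The interval $3^{-j-1}I_j$ is much longer than $h$, so at least half of it consists of whole good cells. On these cells the times $t$ and $\theta$ are comparable. Lemma 6 therefore yields

$$cE^{\nu k}\le ch^\nu\le\tau_jm_0\le CE^{d_j/2^{j+1}},$$

where we used $\tau_j\le1$ and $F\le E^{1/2}$. By Eq. (16), this is impossible as $E\to0$. Thus $J>N^{-1/\beta_j}$ for all large $N$, and Eq. (17) completes the proof. ■

## V. THE COSTATE MAPPING PRINCIPLE

### *A. The normalized costate mapping*

We return to Problem 1 and write $G(z)=g(x(t_f),t_f)$. For $\bar\pi=(\pi_0,\pi)\in\mathbb R\times\mathbb R^q$, define the costate by

$$H=\pi_0L+\lambda^{\mathrm T}\sum_iu_if_i,\qquad\dot\lambda=-H_x,\qquad\lambda(t_f)=\pi_0\varphi_x+g_x^{\mathrm T}\pi. \tag{18}$$

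For $\pi_0=1$ this is the costate of Ref. [1]. Put

$$D(z)\bar\pi=\pi_0\nabla J(z)+G'(z)^*\pi .$$

The control component of this vector is $t_fH_u$. By the Gronwall inequality, $D$, $x$ and $\lambda$ are locally Lipschitz in their arguments, with $z$ measured in $Z$ and with the uniform norm for $x$ and $\lambda$.

Let $\Pi_N$ be the orthogonal projection onto the subspace of $Z$ where $u\in\mathbb S_N$. It converges strongly to the identity.

**Definition 3:** A unit vector $\bar\pi$ with $\pi_0\ge0$ is a *multiplier* of Problem 1 at $z$ if $D(z)\bar\pi=0$. It is a multiplier of Problem 2 if $\Pi_ND(z)\bar\pi=0$. The solution of Eq. (18) is the corresponding *normalized costate*.

Every minimizer of Problem 2 has a multiplier, by the Fritz John rule. For Problem 1, the condition $H_u=0$ is Pontryagin's minimum condition, because $H$ is convex in $u$.

**Lemma 9:** *Let $z_N\to\hat z$ in $Z$, with $\hat z$ feasible, and let $\bar\pi_N$ be multipliers of Problem 2 at $z_N$. For large $N$ there are multipliers $\bar\pi^*_N$ of Problem 1 at $\hat z$, with costates $\lambda_N^*$, such that*

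$$\|x_N-\hat x\|_\infty+|\bar\pi_N-\bar\pi_N^*|+\|\lambda_N-\lambda_N^*\|_\infty\le C\|z_N-\hat z\|_Z. \tag{19}$$

*Proof.* The projections $\Pi_N$ converge to the identity in norm on the finite dimensional range of $D(\hat z)$. Thus, for large $N$,

$$\|D(\hat z)\bar\pi_N\|\le2\|\Pi_N(D(\hat z)-D(z_N))\bar\pi_N\|\le C\|z_N-\hat z\|_Z .$$

Hoffman's bound [20] states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. So $\bar\pi_N$ lies within $C\|z_N-\hat z\|_Z$ of the cone $\{\bar\pi:D(\hat z)\bar\pi=0,\ \pi_0\ge0\}$. Its nearest point in this cone is nonzero for large $N$. Normalizing that point gives $\bar\pi^*_N$ and at most doubles the distance. The Lipschitz dependence of $x$ and $\lambda$ gives the rest. ■

**Remark 1:** The same Lipschitz properties hold for general $C^2$ dynamics $f(x,u,t)$ and running costs when the controls are uniformly bounded. So does Lemma 9. If $G'(\hat z)$ is onto, the multiplier at $\hat z$ is unique and has $\pi_0>0$. Dividing by $\pi_0$ then recovers, for our trial spaces, the estimate of Theorem 4 in Ref. [1], with the $L^2$ error of the control in place of its uniform error.

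### *B. The convergence theorem*

**Theorem 3:** *Let Problem 1 satisfy Assumptions 1 and 2. Let $\mathbb S_N$ be one of the three trial spaces, and let $\alpha$ be given by Eq. (4).*

*i) For all large $N$, Problem 2 has a global minimizer, and*

$$0\le J_N-\hat J\le CN^{-\alpha}.$$

*ii) Take any global minimizers $z_N$ and any of their multipliers. Every subsequence has a further subsequence along which $z_N$ converges in $Z$ to an optimal solution $\hat z$. Along it, the states converge uniformly to $\hat x$, and the normalized costates converge uniformly to a normalized costate of $\hat z$.*

*iii) Suppose in addition that $J(z)-\hat J\ge c\|z-\hat z\|_Z^2$ for feasible $z$ near $\hat z$. Then $\|z_N-\hat z\|_Z$ and all the errors in Eq. (19) are $O(N^{-\alpha/2})$ along that subsequence.*

*iv) For step controls, or splines of a fixed degree $p$, let $\alpha^*(s)$ be the supremum of the exponents for which i) holds for all problems satisfying the two assumptions. For large $s$,*

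$$\kappa\ln s-C_p\ln\ln s\ \le\ \frac1{\alpha^*(s)}\ \le\ \kappa\ln s+3 .$$

*In particular, $\alpha^*(s)\ln s\to1/\kappa=2.678\ldots$*

*Proof.* Take the optimal solution in Assumption 2. Its control is bounded by Lemma 4. Keep its terminal time, rescale time to $[0,1]$, and apply Theorem 1. The terminal state is unchanged, so we obtain a feasible point of Problem 2 with $J\le\hat J+CN^{-\alpha}$. By Assumption 1, the feasible points of Problem 2 with $J\le J_0$ form a closed and bounded set in a finite dimensional space. A minimizer therefore exists, which proves i).

The sequence $z_N$ is bounded. By weak compactness and the Arzelà–Ascoli theorem, we may pass to a subsequence along which the controls converge weakly, the states converge uniformly, and the terminal times and multipliers converge. The limit $\hat z$ is feasible, since Eq. (2) is linear in $u$. Expanding the quadratic cost gives

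$$J(z_N)-J(\hat z)=\frac{\hat t_f}2\int_0^1(u_N-\hat u)^{\mathrm T}R\,(u_N-\hat u)+o(1),$$

where $R$ is evaluated along the limit trajectory. By i), the left side tends to $\hat J-J(\hat z)\le0$. Hence $\hat z$ is optimal and $u_N\to\hat u$ in $L^2$. By Lemma 9, the limit of the multipliers is a multiplier at $\hat z$, and the costates converge to its costate. This proves ii).

Part iii) follows from i), the growth condition and Lemma 9. Part iv) follows from i) and Theorem 2. ■

**Remark 2:** Problem 3 satisfies the growth condition with equality. Hence the order of the control error in iii) also has the optimal leading constant for step and spline controls. We do not claim sharpness for a fixed $s$, for global polynomials, or for the state and costate errors.

## VI. ILLUSTRATIVE EXAMPLES

The first example shows why Theorem 3 uses the $L^2$ norm and normalized costates.

**Example 1:** Consider

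$$\dot\xi=u_1,\qquad\dot y=u_2,\qquad\dot w=(y-\xi^2)^2u_1 .$$

Steer $(0,0,0)$ to $(1,1,0)$ in unit time, and minimize $\int_0^1|u-\hat u|^2dt$ with $\hat u=(1,2t)$. The step is at most 3. By Theorem 3, the optimal step controls $u_N$ converge to $\hat u$ in $L^2$.

If a step control has $u_1>0$ on every cell, then $w(1)>0$, because no line segment lies on the parabola $y=\xi^2$. Every feasible step control therefore satisfies

$$\|u-\hat u\|_\infty\ge1. \tag{20}$$

The uniform convergence assumed in Theorem 4 of Ref. [1] is thus impossible here.

Moreover, the NLP multipliers satisfy $\pi_{0,N}\to0$. Indeed, stationarity says that on each cell $2\pi_{0,N}u_N$ is the mean of

$$2\pi_{0,N}\hat u-\big(\lambda_N^{\mathrm T}f_i(x_N)\big)_{i=1,2}.$$

Along the subsequences of Theorem 3, this function converges uniformly to a continuous limit. A positive limit of $\pi_{0,N}$ would make $u_N$ converge uniformly, contrary to Eq. (20).

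Thus, whenever the NLP costates can be scaled to $\pi_0=1$, they diverge, although the OCP has the normal costate $\lambda=0$. The normalized costates accumulate only at the abnormal costates $(0,0,\pm1)$.

The second example is adapted from the discontinuous control costs studied by Agrachev and Lee [21]. It shows that a drift cannot be admitted in Theorem 3.

**Example 2:** Consider

$$\dot\xi=u_1,\qquad\dot y=u_2-t,\qquad\dot w=y^2+y^3u_1 .$$

Steer the origin to itself in unit time, and minimize $J=\int_0^1\big(u_1^2+(u_2-t)^2\big)dt$. The unique solution is $\hat u=(0,t)$, with $\hat J=0$. The two control fields alone have step at most 4 everywhere.

For a feasible control, the condition $w(1)=0$ and the inequality $\|y\|_\infty^2\le2\|y\|_2\|\dot y\|_2$ give

$$\|y\|_2^2\le\|y\|_\infty^2\|y\|_2\|u_1\|_2\le2\|y\|_2^2\|\dot y\|_2\|u_1\|_2\le J\,\|y\|_2^2 .$$

A step control cannot produce $y\equiv0$. Hence $J_N\ge1$ for every $N$, although step controls approximate $\hat u$ uniformly. Without a rank condition, increasing the representation capacity does not by itself ensure convergence.

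## VII. CONCLUSION

For smooth driftless systems of step at most $s$, with a positive definite quadratic control cost and the compactness in Assumption 1, the direct shooting method is complete even at abnormal solutions. Its global minimizers and their normalized costates converge along subsequences, and the performance index converges with order at least $1/(c_*+\kappa\ln(s-1))$. For local parameterizations of fixed degree on uniform meshes, the leading constant $\kappa$ is optimal. The exact worst-case order for a given $s$, the corresponding question for global polynomials, and the treatment of path constraints are not settled here.
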